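# A SHORT PROOF OF THE DUNFORD–PETTIS AND MAZUR THEOREMS IN SET-VALUED INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castaing and Saadoune showed that an $L^1$-bounded sequence of convex weakly compact valued multifunctions in a separable Banach space has convergent convex combinations under each of three hypotheses: the values lie in a ball-weakly compact convex set; the space has the Radon–Nikodym property and a separable dual, and the integrals form relatively weakly compact sets; or the sequence is tight. We treat the three cases by one short argument and deduce their Dunford–Pettis theorem for uniformly integrable sequences. Subsequences are extracted only from real-valued functions, and the limit is built pointwise in the bidual. In the tight case, convergence in measure is improved to convergence almost everywhere.

*Mathematics Subject Classification.* 28B20, 46E30, 28A20.

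*Key words and phrases.* Dunford–Pettis theorem, linear topology, Mazur convergence, multifunction, Radon–Nikodym property, tightness.

## 1. Introduction

Let $E$ be a separable real Banach space and $(\Omega,\mathcal F,\mu)$ a complete probability space. By work of Ülger [15] and of Diestel, Ruess and Schachermayer [9], a uniformly integrable subset of $L^1_E(\mu)$ is relatively weakly compact exactly when each of its sequences has convex combinations of its tails that converge weakly almost everywhere.

Castaing and Saadoune [4] proved a Dunford–Pettis theorem of this kind [4, Theorem 3.4] in the space $\mathcal L^1_{cwk(E)}(\mu)$ of integrably bounded multifunctions with convex weakly compact values. That theorem and its variant for tight sequences rest on three Mazur-type theorems [4, Theorems 3.2, 3.3 and 5.1], which are proved separately. Their proofs choose a maximal selection in each of countably many directions, apply weak compactness theorems in $L^1_E(\mu)$ to these selections, and iterate Mazur's lemma diagonally. A second route to convergence of the support functions is that of Balder and Hess [1], continued in [2], which applies Komlós' theorem [13] along a diagonal. For tight sequences of functions see Saadoune [14], and for later results in super-reflexive spaces see [5].

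The proof given here needs neither compactness theorems in $L^1_E(\mu)$ nor Komlós' theorem. After one extraction from real-valued functions, the upper limit of the support functions defines a weak\* compact convex subset of $E^{**}$. The three hypotheses serve only to show that this set lies in $E$. Convergence of the distance functions then comes from one application of the Hahn–Banach theorem.

In Section 3 we prove the three Mazur-type theorems together (Theorem 3.3), for bounded sequences satisfying one of the conditions (A), (B), (T) below. In Section 4 we deduce the Dunford–Pettis theorem (Theorem 4.1) and record a Komlós-type by-product. No result of [4] is used.

## 2. Notations and terminology

We write $cwk(E)$ for the family of nonempty convex weakly compact subsets of $E$, and $\overline B_F$ for the closed unit ball of a Banach space $F$. For $C\in cwk(E)$ put
$$\delta^*(x^*,C)=\sup_{x\in C}\langle x^*,x\rangle,\qquad |C|=\sup_{x\in C}\|x\|,\qquad d(x,C)=\inf_{y\in C}\|x-y\|.$$
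A sequence $(C_n)$ converges *scalarly* to $C$ if $\delta^*(x^*,C_n)\to\delta^*(x^*,C)$ for every $x^*\in E^*$. It converges in the *linear topology* $\tau_L$ [3] if moreover $d(x,C_n)\to d(x,C)$ for every $x\in E$. When multifunctions converge almost everywhere in either sense, the negligible set does not depend on $x^*$ or $x$.

Fix a sequence $(e_k^*)$ in $\overline B_{E^*}$ that is dense in $\overline B_{E^*}$ for the Mackey topology, and norm dense if $E^*$ is separable. The rational convex combinations of a weak\* dense sequence are Mackey dense, so such a sequence exists. The support function of $C\in cwk(E)$ is Mackey continuous, so its values at the $e_k^*$ determine $C$.

A multifunction $X:\Omega\to cwk(E)$ is *measurable* if every $\delta^*(x^*,X)$ is measurable. Equivalently, it has a *Castaing representation*, that is, a sequence of measurable selections whose values are dense in $X(\omega)$ for each $\omega$ [6, Chapter III]. It belongs to $\mathcal L^1_{cwk(E)}(\mu)$ if in addition $|X|$ is integrable. We denote by $\mathcal S^1_X$ its set of integrable selections and put $\int_AX\,d\mu=\{\int_Au\,d\mu:u\in\mathcal S^1_X\}$. A sequence $(X_n)$ is *bounded*, or *uniformly integrable*, when $(|X_n|)$ is so in $L^1_{\mathbb R}(\mu)$.

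A *Mazur sequence* of $(X_n)$ is a sequence $(Z_n)$ with $Z_n\in co\{X_m:m\ge n\}$. Thus $Z_n=\sum_{i\ge n}\lambda_i^nX_i$ is a finite Minkowski convex combination with constant weights. A Mazur sequence of a subsequence, or of a Mazur sequence, of $(X_n)$ is again a Mazur sequence of $(X_n)$. Support functions are affine under these combinations, so scalar limits are preserved.

The three conditions on a sequence $(X_n)$ are the following.

**(A)** For almost every $\omega$, all the $X_n(\omega)$ lie in a closed convex set $L(\omega)$ whose intersections with closed balls are weakly compact. No measurability of $L$ is required.

**(B)** $E^*$ is separable, $E$ has the Radon–Nikodym property, and $\bigcup_n\int_AX_n\,d\mu$ is relatively weakly compact for every $A\in\mathcal F$.

**(T)** $(X_n)$ is *tight*: for each $q\ge1$ there is a measurable $\Gamma_q:\Omega\to cwk(E)$ with $\mu(\{X_n\not\subset\Gamma_q\})\le1/q$ for all $n$.

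Besides the Hahn–Banach, Mazur and Krein theorems and the Dunford–Pettis theorem in $L^1_{\mathbb R}$, we use two textbook results.

**Duality** [7, §1.5]. *For a finite measure $\nu$, every continuous linear form on $L^1_E(\nu)$ is $v\mapsto\int\langle h,v\rangle\,d\nu$ for some bounded weak\* measurable $E^*$-valued function $h$.*

We write $L^\infty_{E^*}(\nu)$ for the space of these functions; it contains the bounded strongly measurable ones. For such $h$ and $X\in\mathcal L^1_{cwk(E)}(\nu)$,
$$\sup_{v\in\mathcal S_X^1}\int\langle h,v\rangle\,d\nu=\int\delta^*(h,X)\,d\nu. \tag{2.1}$$
To see this, select at each point the first member of a Castaing representation that comes within $\varepsilon$ of $\delta^*(h,X)$.

**Measurable selection** [6, Theorems III.22 and III.23]. *Let $S$ be a compact metrizable space and $G\in\mathcal F\otimes\mathcal B(S)$. The projection $N$ of $G$ on $\Omega$ belongs to $\mathcal F$, and there is a measurable $f:N\to S$ whose graph lies in $G$.*

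## 3. Mazur convergence in $\mathcal L^1_{cwk(E)}(\mu)$

The first lemma is a form of the classical biting lemma [11]. We include the usual proof.

**Lemma 3.1.** *Every bounded sequence in $L^1_{\mathbb R^+}(\mu)$ has a subsequence $(g_n)$ such that $(g_n\wedge2^n)$ is uniformly integrable and, almost everywhere, $g_n\le2^n$ for all large $n$.*

*Proof.* Pass to a subsequence for which $a(t)=\lim_n\int g_n\wedge t\,d\mu$ exists for every integer $t\ge1$. Then $a(t)$ increases to a finite limit $a$. Pass to a further subsequence with $\int g_n\wedge2^n\,d\mu\le a+1/n$. Now
$$\limsup_n\int(g_n\wedge2^n-t)^+\,d\mu\le a-a(t)\longrightarrow0\qquad(t\to\infty),$$
which gives uniform integrability. The last assertion follows from $\sum_n\mu(\{g_n>2^n\})<\infty$. □

The second lemma passes from scalar convergence to $\tau_L$-convergence.

**Lemma 3.2.** *Suppose that $Z_n,X:\Omega\to cwk(E)$ are measurable and $Z_n\to X$ scalarly a.e. Then some Mazur sequence of $(Z_n)$ $\tau_L$-converges to $X$ a.e.*

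*Proof.* Discard the negligible set. By the uniform boundedness principle $M=\sup_n|Z_n|$ is finite, and $|X|\le M$. Let $(u_j)$ be a Castaing representation of $X$. On $\Omega\times\mathbb N^*$ define a function $u$ and a finite measure $\nu$ by
$$u(\omega,j)=u_j(\omega),\qquad \nu(A\times\{j\})=2^{-j}\int_A\frac{d\mu}{1+M}.$$
Regard $Z_n$, $X$ and $M$ as defined on this product. Then $M$ is $\nu$-integrable.

Let $\mathcal C_n\subset L^1_E(\nu)$ be the set of all measurable selections of members of $co\{Z_m:m\ge n\}$. It is convex. For $h\in L^\infty_{E^*}(\nu)$, dominated convergence and (2.1) give
$$\int\langle h,u\rangle\,d\nu\le\int\delta^*(h,X)\,d\nu=\lim_m\int\delta^*(h,Z_m)\,d\nu\le\sup_{v\in\mathcal C_n}\int\langle h,v\rangle\,d\nu.$$
By Hahn–Banach, $u$ lies in the norm closure of $\mathcal C_n$. Choose $\widetilde Z_n\in co\{Z_m:m\ge n\}$ with a selection $v_n$ such that $\int\|u-v_n\|\,d\nu\le2^{-n}$. Then $v_n\to u$ $\nu$-a.e. So, for almost every $\omega$, we have $d(u_j(\omega),\widetilde Z_n(\omega))\to0$ for all $j$, and hence
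$$\limsup_nd(x,\widetilde Z_n(\omega))\le\inf_j\|x-u_j(\omega)\|=d(x,X(\omega))\qquad(x\in E).$$
The sequence $(\widetilde Z_n)$ still converges scalarly to $X$. Since $d(x,C)=\sup_{\|x^*\|\le1}[\langle x^*,x\rangle-\delta^*(x^*,C)]$, this gives $\liminf_nd(x,\widetilde Z_n)\ge d(x,X)$. □

We come to the main result.

**Theorem 3.3.** *Suppose that $(X_n)$ is a bounded sequence in $\mathcal L^1_{cwk(E)}(\mu)$ satisfying (A), (B) or (T). Then there are a Mazur sequence $(\widetilde X_n)$ of $(X_n)$ and $X_\infty\in\mathcal L^1_{cwk(E)}(\mu)$ such that*
$$X_\infty=\tau_L\text{-}\lim_n\widetilde X_n\quad a.e.$$

*Proof. Step 1: the extraction.* Put $X_n'=1_{\{|X_n|\le2^n\}}X_n$. After passing to the subsequence given by Lemma 3.1, we may assume that $(X'_n)$ is uniformly integrable and that, almost everywhere, $X'_n=X_n$ for large $n$.

In case (T), put $r_{n,q}=1_{\{X_n\not\subset\Gamma_q\}}|X_n'|$ and then enlarge $\Gamma_q$ to $co(\Gamma_q\cup\{0\})$. We have
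$$X'_n\subset\Gamma_q+r_{n,q}\overline B_E,\qquad\lim_q\sup_n\int r_{n,q}\,d\mu=0,$$
the second relation by uniform integrability.

List as $(f_{n,j})_n$, $j\ge1$, the real sequences $(|X_n'|)_n$, $(\delta^*(e_k^*,X'_n))_n$ for $k\ge1$, and, in case (T), $(r_{n,q})_n$ for $q\ge1$. Since $|f_{n,j}|\le|X'_n|$, the functions $(\omega,j)\mapsto f_{n,j}(\omega)$ form one uniformly integrable sequence for the measure $\mu\otimes\sum_j2^{-j}\delta_j$. The scalar Dunford–Pettis theorem and Mazur's lemma give convex weights $(\lambda_i^n)_{i\ge n}$ such that $\sum_i\lambda_i^nf_{i,j}$ has a finite limit a.e., for every $j$.

Put $Z_n=\sum_i\lambda_i^nX_i$. Almost everywhere, $Z_n=\sum_i\lambda_i^nX'_i$ for large $n$. Discarding a negligible set, we therefore have everywhere
$$M:=\sup_n|Z_n|<\infty,\qquad\lim_n\delta^*(e_k^*,Z_n)\ \text{exists for all }k. \tag{3.1}$$
In case (T), put $r_q=\lim_n\sum_i\lambda_i^nr_{i,q}$. Fatou's lemma gives $\int r_q\,d\mu\to0$, so we may also assume
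$$\limsup_n\delta^*(x^*,Z_n)\le\delta^*(x^*,\Gamma_q)+r_q\|x^*\|\quad\text{for all }x^*\text{ and }q,\qquad\inf_qr_q=0. \tag{3.2}$$

*Step 2: the limit set.* Define
$$p(\omega,x^*)=\limsup_n\delta^*(x^*,Z_n(\omega)),\qquad K(\omega)=\{z\in E^{**}:\langle x^*,z\rangle\le p(\omega,x^*)\ \text{for all }x^*\}.$$
The function $p(\omega,\cdot)$ is sublinear and at most $M(\omega)\|\cdot\|$. By Hahn–Banach, it is the support function of the nonempty weak\* compact convex set $K(\omega)\subset M(\omega)\overline B_{E^{**}}$.

We claim that $K(\omega)\subset E$ a.e. In each case we use the following remark. If $C\in cwk(E)$, $r\ge0$, and $z\in E^{**}$ satisfies $z\le\delta^*(\cdot,C)+r\|\cdot\|$ on $E^*$, then $z\in C+r\overline B_{E^{**}}$, because this set is convex and weak\* compact.

*Case (A).* The weakly compact convex set $L(\omega)\cap M(\omega)\overline B_E$ contains every $Z_n(\omega)$, so it contains $K(\omega)$.

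*Case (T).* By (3.2), every point of $K(\omega)$ is within distance $r_q(\omega)$ of $E$ for every $q$. It therefore belongs to $E$.

*Case (B).* Fix an integer $m$. The ball $S=m\overline B_{E^{**}}$ is weak\* compact and metrizable. If $(x_j)$ is dense in $E$, then $E=\bigcap_i\bigcup_j(x_j+i^{-1}\overline B_{E^{**}})$, so $S\cap E$ is Borel in $S$. Hence
$$G=\{(\omega,z)\in\{M\le m\}\times(S\setminus E):\ \langle e_k^*,z\rangle\le p(\omega,e_k^*)\ \text{for all }k\}$$
belongs to $\mathcal F\otimes\mathcal B(S)$. By norm density of $(e_k^*)$, its projection is $N=\{M\le m,\ K\not\subset E\}$. Choose a measurable $f:N\to S$ with $f(\omega)\in K(\omega)\setminus E$.

For measurable $A\subset N$, define $\sigma(A)\in E^{**}$ by $\langle x^*,\sigma(A)\rangle=\int_A\langle x^*,f\rangle\,d\mu$. The closed convex hull $C_A$ of $\bigcup_n\int_AX_n\,d\mu$ is weakly compact by Krein's theorem. By (3.1), dominated convergence and (2.1),
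$$\langle e_k^*,\sigma(A)\rangle\le\lim_n\int_A\delta^*(e_k^*,Z_n)\,d\mu\le\delta^*(e_k^*,C_A)\qquad\text{for all }k.$$
By density and the remark, $\sigma(A)\in C_A$. Thus $\sigma$ is an $E$-valued measure with $\|\sigma(A)\|\le m\mu(A)$, and it has a density $g:N\to E$ by the Radon–Nikodym property. Testing on the $e_k^*$ shows that $f=g$ a.e. on $N$. Since $f$ takes no value in $E$, we get $\mu(N)=0$. As $m$ is arbitrary, the claim follows.

*Step 3: convergence.* Put $X_\infty=K$ outside a negligible set, and $X_\infty=\{0\}$ on it. By Step 2, $X_\infty$ takes its values in $cwk(E)$, and $p(\omega,\cdot)=\delta^*(\cdot,X_\infty(\omega))$ is Mackey continuous for almost every $\omega$. Fix such an $\omega$ and $x^*\in\overline B_{E^*}$. Subadditivity and (3.1) give
$$\liminf_n\delta^*(x^*,Z_n(\omega))\ge p(\omega,e_k^*)-p(\omega,e_k^*-x^*)\qquad\text{for all }k.$$
By Mackey density, the right side comes arbitrarily close to $p(\omega,x^*)$. Hence $Z_n\to X_\infty$ scalarly a.e.

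In particular $X_\infty$ is measurable and $|X_\infty|\le\liminf_n|Z_n|$, which is integrable by Fatou's lemma. Lemma 3.2 completes the proof. □

**Remark.** Cases (B) and (A) give Theorems 3.2 and 3.3 of [4]. Case (T) gives Theorem 5.1 of [4] in a stronger form: $\delta^*(h,\widetilde X_n)\to\delta^*(h,X_\infty)$ holds outside one negligible set for all $h\in L^\infty_{E^*}(\mu)$, and not only in measure.

## 4. Weak compactness and Komlós convergence

The next statement contains both parts of [4, Theorem 3.4], and also the variant for tight sequences noted in [4, Section 5].

**Theorem 4.1.** *Suppose that $(X_n)$ is a uniformly integrable sequence in $\mathcal L^1_{cwk(E)}(\mu)$, and that each of its subsequences has a Mazur sequence satisfying (A), (B) or (T). Then there are a subsequence $(Y_n)$ and $X_\infty\in\mathcal L^1_{cwk(E)}(\mu)$ such that*
$$\forall h\in L^\infty_{E^*}(\mu),\qquad\lim_n\int_\Omega\delta^*(h,Y_n)\,d\mu=\int_\Omega\delta^*(h,X_\infty)\,d\mu.$$

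*Proof.* Choose $(Y_n)$ so that, for every $k$, $\delta^*(e_k^*,Y_n)$ converges weakly in $L^1_{\mathbb R}(\mu)$ to some $\varphi_k$. By the hypothesis and Theorem 3.3, any subsequence of $(Y_n)$ has a Mazur sequence $(Z_n)$ converging scalarly a.e. to some $X\in\mathcal L^1_{cwk(E)}(\mu)$. Since $(Z_n)$ is uniformly integrable, Vitali's theorem gives
$$\int\delta^*(h,Z_n)\,d\mu\to\int\delta^*(h,X)\,d\mu\qquad(h\in L^\infty_{E^*}(\mu)).$$
Taking $h=1_Ae_k^*$ shows that $\delta^*(e_k^*,X)=\varphi_k$ a.e. So, up to a negligible set, $X$ does not depend on the subsequence. Call it $X_\infty$.

Now fix $h$. A cluster value of the bounded sequence $\int\delta^*(h,Y_n)\,d\mu$ is its limit along some subsequence, hence also along the corresponding $(Z_n)$. It therefore equals $\int\delta^*(h,X_\infty)\,d\mu$. □

We finish with a by-product, which is not needed above. Komlós' theorem [13] says that a bounded sequence in $L^1_{\mathbb R}(\mu)$ has a subsequence all of whose subsequences converge a.e. in Cesàro mean to one integrable function.

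**Proposition 4.2.** *Under the hypotheses of Theorem 3.3, there are a subsequence $(Y_n)$ and $X_\infty\in\mathcal L^1_{cwk(E)}(\mu)$ such that the Cesàro means of every subsequence of $(Y_n)$ converge scalarly a.e. to $X_\infty$.*

*Proof.* In Step 1, choose $(Y_n)$ by applying Komlós' theorem diagonally to the sequences $(f_{n,j})_n$. Let $Z_n$ be the Cesàro means of a subsequence of $(Y_n)$. At almost every point the truncation changes only finitely many terms, so (3.1) and, in case (T), (3.2) still hold. Up to the appeal to Lemma 3.2, Steps 2 and 3 use nothing else about $Z_n$ except that $Z_n\in co\{X_m:m\ge1\}$. They give a scalar limit. Its support function at each $e_k^*$ is the corresponding Komlós limit, so it does not depend on the subsequence. □

Under hypotheses of types (A) and (B), this is due to Balder and Hess [1]. Under (T), it replaces convergence in measure in [4, Theorem 4.2] by convergence almost everywhere.

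**Comments.** (1) Theorem 4.1 uses only scalar convergence of uniformly integrable sequences, so its proof needs neither Lemma 3.1 nor Lemma 3.2. The measurable selection theorem enters only in case (B). The maximal selections, the iterated Mazur lemma, the multivalued biting lemma and the Hausdorff-metric approximation used in [4] are not needed anywhere.

(2) Several ingredients come from earlier work.

- Extracting from countably many support functions together with the norms is the device of [1].
- Cutting along the sets $\{X_n\subset\Gamma_q\}$ is done in [4], following [14].
- The identification of the limit in Theorem 4.1 follows the proof of [4, Theorem 3.4].
- Case (T) of Step 2 is the bidual argument behind Grothendieck's weak compactness lemma [8, p. 227].
- Case (B) adapts the classical proof of Dunford's criterion [10, Chapter IV]. Related results on weak compactness of the values of a multifunction are due to Klei [12].
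- For functions, Lemma 3.2 is the familiar passage from weak to norm convergence almost everywhere; compare [9].

The simplification comes from defining the limit by $p$ in the bidual, which merges the three cases, and from treating the distance functions afterwards by Lemma 3.2.
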